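# Mixed equilibria and equilibrium selection in the shared-revenue Bertrand game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shared-revenue Bertrand game of Pabari et al., a retailer competes on price with a lower-cost independent seller and collects a fraction of that seller's revenue. For concave demand, they find the pure equilibria, and their refinements leave an interval of possible prices. We allow any continuously differentiable, downward-sloping demand with a finite choke price and strictly monotone marginal revenue, and we determine all equilibrium outcomes in mixed strategies. We then let consumers compare prices with an error that has a positive log-concave density. Apart from one explicit equality case, all equilibrium outcomes converge to a single limit as the error vanishes. This limit is explicit and does not depend on the error distribution. On an open set of parameters it is none of the pure equilibria: prices are random and both firms make sales. The retailer's payoff converges in every case, uniformly in the referral fee, so choosing the fee reduces to maximizing one continuous function.

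## 1 Introduction

### 1.1 Motivation

Some firms are paid when they lose a sale. Two examples are:

(A) An online store lists its own offer next to that of a merchant who pays it a commission.

(B) A service company bids for a job against a contractor who owes it a share of the invoice.

Such a firm may want to be undercut, while its rival always wants to win a profitable sale. This conflict supports many equilibria. To predict the price, or to choose the commission, one must know what the equilibria are and which of them survive small imperfections in how consumers respond to prices.

### 1.2 Overview

We study the pricing stage of the model of Pabari et al. [10], played by a *retailer* ($r$) and an *independent seller* ($s$).

> **Staying Subgame**
>
> **Parameters.** Demand curve $q$, referral fee $\alpha$, costs $c_s<c_r$.
>
> **Gameplay.** Both firms post prices at once and the cheaper firm serves the market. The seller hands a fraction $\alpha$ of its revenue to the retailer.

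The main result of [10] lists the pure equilibria for concave demand and refines them by admissibility and Pareto optimality. For intermediate fees an interval of prices remains, so the optimal fee depends on an exogenous selection rule. Under the weaker demand assumption of Section 2.1, we improve this result in three steps.

1. **All equilibrium outcomes (Section 3).** Theorem 1 covers mixed strategies. The seller's support can be a finite set or an interval, and it can even contain a Cantor set.
2. **A single prediction (Section 4).** Theorem 2, our main result, identifies the limit of all equilibrium outcomes as log-concave noise in price comparisons vanishes. The limit is unique outside one equality case. Where the interval of [10] reaches past the retailer's indifference threshold to the seller's monopoly price, that price is selected. Where the interval stops short of the seller's monopoly price, none of its points is selected.
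3. **The optimal fee (Section 5).** Theorem 3 solves the fee optimization game in this limit, with no selection rule.

We do not treat the seller's option to leave the program.

### 1.3 Related work

The model and the key prices of Section 2.2 come from [10]. Ding et al. [3] study a sequential variant with inventories. Shelegia and Spiegel [11] found multiple equilibria in Bertrand competition with passive ownership stakes. Hervas-Drane and Shelegia [7] analyze revenue-sharing stakes in Varian's model, where loyal consumers are the source of price dispersion. Our limiting game has no loyal consumers. Anderson and Bedre-Defolie [1] study hybrid platforms with differentiated goods. For mixed equilibria without revenue sharing, see Blume [2] and Kartik [8].

We borrow three ideas. Selecting an equilibrium by smoothing a discontinuous game goes back to Nash [9]. Tracking how ties are shared in a limit of games follows Simon and Zame [12]. Describing a mixed strategy by the hazard rate that keeps the rival indifferent is standard for wars of attrition [6]. To our knowledge, the classification and the selected equilibria below are new.

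## 2 Preliminaries

Let $x\in[0,1]$ be the retailer's price and $y\in[0,1]$ the seller's. Put
$$A(p)=(p-c_r)q(p),\qquad B(p)=\alpha p\,q(p),\qquad S(p)=((1-\alpha)p-c_s)q(p).$$
These are $\pi_{r,r}$, $\pi_{r,s}$ and $\pi_{s,s}$ in [10]. If the retailer serves a fraction $w$ of consumers, the payoffs of the retailer and the seller are
$$wA(x)+(1-w)B(y)\qquad\text{and}\qquad(1-w)S(y).\tag{1}$$
In the staying subgame, $w$ equals $1$, $\beta$ or $0$ according as $x<y$, $x=y$ or $x>y$. Here $\beta\in[0,1]$ is the tie rule.

An *outcome* is the joint law of the price paid by a random consumer and the firm that serves them. We write $(p,r)$ and $(p,s)$ for deterministic outcomes. Convergence of outcomes means weak convergence.

### 2.1 Necessary assumptions

Throughout the paper we assume:

(I) $0<c_s<c_r<1$ and $\alpha\in[0,1]$.

(II) $q\in C^1[0,1]$, $q(1)=0$, and $q'<0$ on $(0,1)$.

(III) Marginal revenue $\psi(p)=p+q(p)/q'(p)$ is strictly increasing on $(0,1)$.

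Given (II), condition (III) holds whenever $q$ is log-concave. It therefore covers the demand curves of [10] and convex ones such as $(1-p)^2$.

### 2.2 Important payoffs and prices

The indifference prices are $k_r=c_r/(1-\alpha)$ and $k_s=c_s/(1-\alpha)$, read as $+\infty$ when $\alpha=1$. On $[0,1)$, the function $B-A$ has the sign of $k_r-p$, and $S$ has the sign of $p-k_s$.

For $c\in[0,1)$, the function $(p-c)q(p)$ has derivative $q'(\psi-c)$. It rises strictly to a peak at $\psi^{-1}(c)\in(c,1)$ and then falls strictly. Define
$$p_r^*=\psi^{-1}(c_r),\qquad p_s^*=\psi^{-1}(k_s),\qquad A^*=A(p_r^*),\qquad \bar p=\min\{k_r,p_s^*\},$$
with $p_s^*=1$ if $k_s\ge1$. The function $B$ is nonincreasing on $[p_r^*,1]$. If $p_r^*<k_r$, there is a unique $p^\dagger>p_r^*$ with $B(p^\dagger)=A^*$, and $p^\dagger<k_r$.

If $k_s<1$ and $p_r^*<p_s^*$, then
$$\theta=-\frac{A'}{S'}=\frac{\psi-c_r}{(1-\alpha)(k_s-\psi)}\tag{2}$$
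vanishes at $p_r^*$ and is strictly increasing on $[p_r^*,p_s^*)$.

In this notation, the refined outcome of [10] is $(\bar p,s)$ when $\bar p\le p_r^*$. Otherwise it is any $(p,s)$ with
$$\max\{p_r^*,k_s\}\le p\le\min\{p_s^*,p^\dagger\},\tag{3}$$
or $(p_r^*,r)$ if this interval is empty.

## 3 Equilibrium analysis

Let $F$ and $G$ denote mixed strategies of the retailer and the seller, and put $\bar G(x)=G((x,1])$. Proofs for this section are in Appendix A.

### 3.1 Market split

**Proposition 1.** *For $\beta>0$, the Nash equilibria are exactly those equilibria for $\beta=0$ in which $F$ and $G$ have no common atom in $[0,1)$.*

It is therefore enough to treat $\beta=0$. The seller then earns $S(y)F([y,1])$ at price $y$, and the retailer earns
$$U(x)=\int_{[0,x]}B\,dG+A(x)\bar G(x)$$
at price $x$.

**Lemma 1.** *If $x<x'\le\min\{p_r^*,k_r\}$ and $\bar G(x)>0$, then $U(x')>U(x)$.*

### 3.2 Nash equilibrium derivation

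Assume $k_s<1$. We will divide the retailer's strategy by the seller's payoff. The resulting conditions remain meaningful when that payoff tends to zero, which we need in Section 4.

A *scaled pair* $(N,G)$ consists of a probability measure $G\ne\delta_{k_s}$ on $[k_s,1]$ and a measure $N$ on $(k_s,1]$ with finite tails $H(y)=N([y,1])$, such that:

- **(E1)** $SH\le1$ on $(k_s,1]$, with equality $G$-almost everywhere on that interval.
- **(E2)** $U=\sup U$ holds $N$-almost everywhere.

If $(F,G)$ is an equilibrium with seller payoff $v>0$, then $F/v$, restricted to $(k_s,1]$, forms a scaled pair with $G$.

Put $K=\operatorname{supp}G\setminus\{k_s\}$ and $t=\max K$. For $y\in K$, let $y^-=\sup(K\cap[0,y))$ and $y^+=\inf(K\cap(y,1])$ when these sets are nonempty. A *gap* is a nonempty interval $(y,y^+)$. For $x<t$, let $M(x)$ be the mean of $B$ under $G$ conditioned on $(x,1]$. For $y\in K$ define
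$$h(y)=\frac{G(\{y\})}{G([y,1])},\qquad b(y)=h(y)B(y)+(1-h(y))A(y),$$
with the convention $h(t)=1$.

**Lemma 2.** *Every scaled pair has the following properties.*

*(a) $SH=1$ on $K$, and $t\le\bar p$.*

*(b) $\sup U=\int B\,dG$, and $A\le M$ on $[0,t)$.*

*(c) Each $y\in K\setminus\{t\}$ satisfies $y\ge p_r^*$ and $M(y)=A(y)$.*

*(d) Gaps are $N$-null, and $N(\{y\})=1/S(y)-1/S(y^+)$ for $y\in K\setminus\{t\}$.*

*(e) For $y\in K$ we have $b(y)=\lim_{x\uparrow y}M(x)$. Unless $y$ is the least point of $K$, also $b(y)=A(y^-)$.*

These properties suggest a definition. A *ladder* is a nonempty compact set $K\subset(k_s,\bar p]$, with $a=\min K$ and $t=\max K$, such that either $a=t$, or
$$a\ge p_r^*,\qquad A(t^-)=B(t),\qquad A(y^-)<B(y)\ \text{ for all }y\in K\cap(a,t).$$
An *initial mass* for $K$ is $g=1$ if $a=t$. Otherwise it is any $g\in[0,1)$, with $g>0$ if $a$ is isolated in $K$. Let $G_{K,g}$ be the distribution on $[a,t]$ given, for $a\le x<t$, by
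$$\bar G(x)=(1-g)\exp\left(\int_{K\cap[a,x]}\frac{A'}{B-A}\,dp\right)\prod_{\substack{y\in K\cap(a,x]\\ y^-<y}}\frac{B(y)-A(y^-)}{B(y)-A(y)}.\tag{4}$$

**Lemma 3.** *$G_{K,g}$ is the unique distribution with support $K$, mass $g$ at $a$, and $M=A$ on $K\setminus\{t\}$.*

### 3.3 Summary of Nash equilibria

**Theorem 1.** *Assume (I)–(III) and $\beta=0$. If $k_s\ge1$, the only equilibrium outcome is $(p_r^*,r)$. If $k_s<1$, the equilibria are as follows.*

***Case (i): the seller's payoff is positive.*** *Choose a ladder $K$, an initial mass $g$ and a number $v\in(0,S(a)]$, and set $u=gB(a)+(1-g)A(a)$. Require that*

- *$u\ge A(\min\{a,p_r^*\})$;*
- *if $v<S(a)$, then $a>p_r^*$, $u=A^*$ and $v\ge S(p_r^*)$.*

*The seller plays $G_{K,g}$. The retailer plays any $F$ that gives no mass to the gaps of $K$ or to $[0,a)\setminus\{p_r^*\}$, and that satisfies*
$$S(y)F([y,1])=v\ \text{ for }y\in K,\qquad S(y)F([y,1])\le v\ \text{ for }y>t.$$
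*These profiles are exactly the equilibria with positive seller payoff. Their payoffs are $(u,v)$.*

***Case (ii): the seller's payoff is zero.*** *If $k_s<p_r^*$, the only outcome is $(k_s,s)$. If $k_s\ge p_r^*$, the outcomes are $(p_r^*,r)$ and those of the profiles*
$$F=\lambda\delta_{p_r^*}+(1-\lambda)\delta_{k_s},\qquad G=g\delta_{k_s}+(1-g)\delta_1,\qquad \lambda,g\in[0,1],$$
*where $gB(k_s)+(1-g)A(k_s)\ge A^*$, and $\lambda=0$ unless equality holds.*

The pure equilibria with positive seller payoff have one-point ladders and $v=S(a)$. On any longer ladder, both firms sell with positive probability.

**Example.** Take $q=1-p$, $c_r=0.43$, $c_s=0.3$ and $\alpha=1/2$. Then
$$k_s=0.6,\quad p_r^*=0.715,\quad p^\dagger\approx0.796,\quad p_s^*=0.8,\quad k_r=0.86.$$
We have $A(0.75)=B(0.8)=0.08$, and $B>A^*=0.081225$ on $[0.715,0.75]$. Hence $C\cup\{0.75,0.8\}$ is a ladder for every compact $C\subset[0.715,0.75]$. Each of these ladders supports an equilibrium when $g$ is close to $1$.

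## 4 Refining and interpreting equilibria

Theorem 1 enlarges the set of predictions. We now cut it down using a single perturbation, without imposing admissibility or Pareto optimality. Proofs are in Appendix B.

### 4.1 Noisy price comparison

Fix a distribution function $\Phi$ whose density is positive and log-concave on $\mathbb R$. The logit and probit models are examples. Symmetry is not required.

> **Noisy Staying Subgame**
>
> **Parameters.** Those of the staying subgame, and a noise level $\sigma>0$.
>
> **Gameplay.** Both firms post prices at once. Each consumer draws $\varepsilon\sim\Phi$ and buys from the retailer if $x+\sigma\varepsilon<y$, and from the seller otherwise. Payoffs are (1) with $w=\Phi((y-x)/\sigma)$.

A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium [5], so this game has one.

### 4.2 Balance

Call a scaled pair *balanced* if, as measures on $(k_s,1)$,
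$$(B-A)\frac{S'}{S^2}\,dG=-A'\,\bar G\,dN.\tag{5}$$
This condition comes from the two first-order conditions of the noisy game. Both involve the same mass of marginal consumers, and eliminating that mass also eliminates $\Phi$.

**Proposition 2.** *Let $\sigma_n\to0$ and $\alpha_n\to\alpha$, where $k_s<1$ at $\alpha$. Let $(F_n,G_n)$ be equilibria of the corresponding noisy games, with payoffs $(u_n,v_n)$. Along a subsequence, the strategies converge to some $(F,G)$ and the payoffs to some $(u,v)$. The measure $G$ is concentrated on $[k_s,1]$, we have $U\le u$, and the following hold.*

*(a) Either $G=\delta_{k_s}$, or $(N,G)$ is a balanced scaled pair for some $N$.*

*(b) If $v>0$, then $(F,G)$ is an equilibrium for $\beta=0$ with payoffs $(u,v)$, and the outcomes converge to its outcome.*

*(c) If $v=0$, then $k_s\ge p_r^*$, $u=A^*$, and the outcomes converge to $(p_r^*,r)$.*

### 4.3 Equilibrium outcomes

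When $k_s<1$ and $p_r^*<p_s^*<k_r$, balance determines a ladder from the top down.

> **Ladder Recursion**
>
> Start with $y_0=p_s^*$, $h_0=1$ and $b_0=B(y_0)$. At step $j$:
>
> 1. If $b_j\ge A^*$, stop. We say that the recursion *closes* at $L=j$.
> 2. Otherwise let $z>p_r^*$ solve $A(z)=b_j$. If $z\le k_s$, stop without closing.
> 3. Otherwise put $y_{j+1}=z$, and define $h_{j+1}$ and $b_{j+1}$ by
> $$\frac{h_{j+1}}{1-h_{j+1}}=\frac{\theta(z)S(z)}{B(z)-A(z)}\left(1-\frac{S(z)}{S(y_j)}\right),\qquad b_{j+1}=h_{j+1}B(z)+(1-h_{j+1})A(z).$$

By induction $b_j>A(y_j)$, so $y_{j+1}<y_j$ and $0<h_{j+1}<1$.

**Theorem 2.** *Assume (I)–(III), and let $\Phi$ have a positive log-concave density. Let $\sigma_n\to0$ and $\alpha_n\to\alpha$, and take any Nash equilibria of the corresponding noisy games. Their outcomes and payoffs have the following limits, with all quantities evaluated at $\alpha$.*

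***Case (i): $\bar p\le p_r^*$.*** *The outcome is $(\bar p,s)$ and the payoffs are $(B(\bar p),S(\bar p))$.*

***Case (ii): $k_s<p_r^*<k_r\le p_s^*$.*** *The outcome is that of the strategies with*
$$\bar G(p)=\exp\int_{p_r^*}^{p}\frac{A'}{B-A},\qquad F([p,1])=\frac{S(p_r^*)}{S(p)}\qquad(p_r^*\le p<k_r),$$
*where $G$ is supported on $[p_r^*,k_r]$. The payoffs are $(A^*,S(p_r^*))$.*

***Case (iii): $k_s<1$, $p_r^*<p_s^*<k_r$, and the recursion closes at $L$.*** *Suppose $b_L>A^*$. Then the seller charges $y_j$ with probability $h_j\prod_{i=j+1}^{L}(1-h_i)$. Below $y_0$ the retailer uses only $y_1,\dots,y_L$, and $F([y_j,1])=S(y_L)/S(y_j)$. Ties go to the seller. The payoffs are $(b_L,S(y_L))$.*

*In the equality case $b_L=A^*$, the retailer's payoff tends to $A^*$, and every limit point of the outcomes is a mixture of the outcome just described and $(p_r^*,r)$.*

***Case (iv): all other parameters.*** *The outcome is $(p_r^*,r)$ and the payoffs are $(A^*,0)$. This case occurs only if $k_s\ge p_r^*$.*

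*Proof sketch.* Balance forces the seller's highest price to be $\bar p$. Below that price, it links each atom of the seller to an atom of the retailer. By (2), the drop in $A$ then grows from one gap to the next. This excludes gaps when the highest price is $k_r$. When the highest price is $p_s^*<k_r$, balance yields the recursion. The full proof is in Appendix B.

### 4.4 Fee and cost structure analysis

Theorem 2 confirms the prediction of [10] when $\bar p\le p_r^*$. It also does so when (3) is empty, because closing requires $k_s<y_L\le p^\dagger$. Now suppose $\bar p>p_r^*$ and (3) is nonempty.

- If $p_s^*<p^\dagger$, the recursion closes at $L=0$. The selected outcome is $(p_s^*,s)$, the top of the interval.
- If $p^\dagger<p_s^*$, the retailer sells with positive probability in every limit. No outcome in (3) survives.
- If $p^\dagger=p_s^*$, we are in the equality case.

In the example of Section 3.3, the recursion gives $y_1=0.75$, $h_1=21/197$ and $b_1\approx0.08147>A^*$. The selected outcome is:

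| Firm | Price | Probability |
|---|---|---|
| Seller | $0.75$ | $21/197$ |
| Retailer | $0.75$ | $11/197$ |
| Seller | $0.80$ | $165/197$ |

The most likely price is thus higher than the price in any pure equilibrium. Case (ii) also occurs on an open set of parameters. For instance, it holds for $q=1-p$, $c_r=0.5$, $c_s=0.4$ and $1/3<\alpha<2/5$.

## 5 Optimizing the referral fee

> **Noisy Fee Optimization Game**
>
> **Parameters.** Demand curve $q$, costs $c_s<c_r$, noise distribution $\Phi$ and level $\sigma$.
>
> **Gameplay.** The retailer announces a nonrandom fee $\alpha\in[0,1]$. The firms then play the noisy staying subgame.

Let $\Pi(\alpha)$ be the retailer's limiting payoff in Theorem 2. It equals $B(\bar p)$ in case (i), $b_L$ in case (iii), and $A^*$ otherwise. We compare it with two benchmarks:
$$P=\max_\alpha B(p_s^*),\qquad T=(p_r^*-c_s)q(p_r^*).$$
Here $P$ is the best payoff of a retailer that only hosts the seller.

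**Theorem 3.** *Under the assumptions of Theorem 2, the following hold.*

*(a) $\Pi$ is continuous. As $\sigma\to0$, the retailer's equilibrium payoff converges to $\Pi(\alpha)$, uniformly over fees and equilibria. Along any sequence of subgame perfect equilibria with $\sigma\to0$, its payoff tends to $\max\Pi$ and every limit point of its fees maximizes $\Pi$.*

*(b) $\max\{A^*,P\}\le\max\Pi\le\max\{T,P\}$. In particular, $\max\Pi=P$ when $P\ge T$.*

*(c) For fixed $q$ and $c_r$, we have $\max\Pi=A^*$ whenever $c_s$ is close enough to $c_r$.*

The proof is in Appendix C. By part (c), a seller with only a slight cost advantage adds nothing to the retailer's limiting payoff.

The upper bound stated for the fee optimization game in [10] is $T$ alone, but the term $P$ is needed there as well. Take $q=1-p$, $c_r=0.9$, $c_s=0.1$ and $\alpha=1/2$. Both their refinement and ours give the outcome $(0.6,s)$, which pays the retailer $0.12>T=0.0425$. The strict inequality persists for nearby strictly concave demand curves.

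## 6 Conclusion and future work

Under (I)–(III), we have described every equilibrium outcome of the staying subgame. Vanishing log-concave noise selects one of them outside a single equality case, and it always determines the retailer's payoff. Several questions remain.

- Which mixture is selected when $b_L=A^*$?
- Do other perturbations, such as a few loyal consumers, select different outcomes?
- How does the selection change with several sellers, or with an option to leave the program?

## Appendix A. Detailed equilibria derivation

### A.1 Proofs of Proposition 1 and Lemma 1

Fix the rival's strategy. A firm's payoff at an interior price is a convex combination of its two one-sided limits, and these limits do not depend on $\beta$. At price $0$ the payoff is at most its right limit, and at price $1$ ties are irrelevant. Best-response values are therefore independent of $\beta$. So a profile with no common atom in $[0,1)$ is an equilibrium for every $\beta$ or for none.

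Now let $\beta>0$ and let $p<1$ be a common atom. If $p<k_r$, the retailer's right limit exceeds its payoff at $p$ by $\beta G(\{p\})(B-A)(p)>0$. Otherwise $p>k_s$, and the seller's left limit exceeds its payoff at $p$ by $\beta F(\{p\})S(p)>0$. In both cases the profile is not an equilibrium. This proves Proposition 1.

For Lemma 1, write
$$U(x')-U(x)=\int_{(x,x']}(B(y)-A(x))\,G(dy)+(A(x')-A(x))\bar G(x').$$
This is positive because $B(y)\ge A(y)>A(x)$ on $(x,x']$ and $\bar G(x)>0$. ∎

### A.2 Proof of Lemma 2

*(a) and (b).* The function $H$ is nonincreasing and left-continuous, so $SH$ is upper semicontinuous. By (E1), the set $\{SH=1\}$ is closed in $(k_s,1]$ and contains $K$. If $t>p_s^*$, then $S(p_s^*)H(p_s^*)>S(t)H(t)=1$, which is impossible. So $t\le p_s^*<1$.

On $[t,1]$ we have $U=\int B\,dG$, and this interval has $N$-mass $1/S(t)>0$. By (E2), $\sup U=\int B\,dG$. For $x<t$,
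$$U(x)=\int B\,dG-\bar G(x)\big(M(x)-A(x)\big),\tag{6}$$
so $A\le M$. Letting $x\uparrow t$ gives $A(t)\le B(t)$, that is, $t\le k_r$.

*(c).* The function $U$ is right-continuous, and its jumps $G(\{x\})(B-A)(x)$ are nonnegative. It is thus upper semicontinuous, and by (E2) it is maximal on all of $\operatorname{supp}N$. Let $y\in K\setminus\{t\}$. For $y'\in(y,t]$ we have $N([y,y'))\ge1/S(y)-1/S(y')>0$, so $y\in\operatorname{supp}N$. Now (6) gives $M(y)=A(y)$. Lemma 1 gives $y\ge\min\{p_r^*,k_r\}$, and $y<k_r$, so $y\ge p_r^*$.

*(d).* For $x$ in a gap $(y,y^+)$, we have $U(x)-U(y)=\bar G(y)(A(x)-A(y))<0$. So the gap is null, and $N(\{y\})=H(y)-H(y^+)$. If $y^+=y$, approach $y$ from above within $K$ to get $N((y,1])=1/S(y)=H(y)$.

*(e).* For $y<t$, the limit of $M$ is $h(y)B(y)+(1-h(y))M(y)$, which equals $b(y)$ by (c). For $y=t$ it is $B(t)=b(t)$. If $y^-<y$, then $M$ equals $A(y^-)$ throughout $[y^-,y)$. If $y^-=y$, take the limit within $K$ and use (c). ∎

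### A.3 Proof of Lemma 3

Assume $a<t$, since the other case is trivial. On $[a,t)$ put $\tilde A(x)=A(\max(K\cap[a,x]))$. This function is right-continuous and nonincreasing. Its Stieltjes measure consists of $A'\mathbf 1_K\,dp$ and the atoms $A(y)-A(y^-)$ at the right ends of gaps.

For $G$ with support $K$, both $M$ and $\tilde A$ are constant on each $[y,y^+)$. So $M=A$ on $K\setminus\{t\}$ if and only if
$$Z(x):=\int_{(x,t]}B\,dG-\bar G(x)\tilde A(x)$$
vanishes on $[a,t)$. The ladder condition gives $Z(t-)=G(\{t\})(B(t)-A(t^-))=0$. The product rule gives $dZ=-(B-A)\,dG-\bar G(x-)\,d\tilde A$. Hence $Z\equiv0$ if and only if
$$d\bar G=\bar G(x-)\,d\Lambda\ \text{ on }(a,t),\qquad\text{where } d\Lambda=\frac{d\tilde A}{B-A}.$$

Since $t\le k_r$, the function $\Lambda$ has finite variation on compact subsets of $[a,t)$. Such an equation has a unique locally bounded solution, the product integral $\bar G(a)\exp(\Lambda^c)\prod(1+\Delta\Lambda)$, where $\Lambda^c$ is the continuous part [4]. This is (4).

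Each factor in (4) lies in $(0,1]$, so (4) is positive and nonincreasing on $[a,t)$. On $(a,t)$, the measure $G_{K,g}$ has the same support as $d\tilde A$, namely $K\cap(a,t)$. Positivity of $\bar G$ puts $t$ in the support, and the condition on $g$ puts $a$ in it. ∎

### A.4 Proof of Theorem 1

*Case (i), necessity.* If the seller earns $v>0$, then $\operatorname{supp}G\subset\{S\ge v\}$, so $K$ is compact. By Lemma 2, $K$ is a ladder, $F$ has the stated form on $[a,1]$, and the retailer earns $b(a)=u$ with $g=h(a)$. Lemma 3 gives $G=G_{K,g}$.

Below $a$ we have $U=A$, so $u\ge A(\min\{a,p_r^*\})$. The retailer's mass below $a$ is $1-v/S(a)$. If this is positive, it must sit on a maximizer of $A$ over $[0,a)$. That requires $p_r^*<a$ and $u=A^*$. The seller can then earn $S(p_r^*)$, so $v\ge S(p_r^*)$.

*Case (i), sufficiency.* By Lemma 3 and (6), $U=u$ on $K\cup[t,1]$ and $U<u$ in gaps. Below $a$ we have $U=A\le u$, with equality wherever $F$ has mass.

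The seller earns $v$ on $K$ and at most $v$ above $t$. It earns less in a gap than at the gap's right end. Below $a$ it earns less than at $a$, except possibly when $v<S(a)$ and $y\le p_r^*$. There it earns at most $S(p_r^*)\le v$.

A suitable $F$ always exists. Take $F([y,1])=v/S(\min(K\cap[y,1]))$ on $[a,t]$, put no mass above $t$, and put the remaining mass at $p_r^*$.

*Case (ii).* A zero payoff forces $F([0,k_s])=1$, and the seller almost surely makes no sale below $k_s$. Thus $F$-almost every $x<k_s$ has $G([0,x])=0$, so $U=A$ on $[0,x]$. Optimality gives $x\le p_r^*$, and Lemma 1 gives $x\ge p_r^*$.

If $F(\{k_s\})=0$, the outcome is therefore $(p_r^*,r)$, with $p_r^*<k_s$. Otherwise $G([0,k_s))=0$, and we put $g=G(\{k_s\})$.

- If $k_s<p_r^*$, Lemma 1 forces $g=1$.
- If $k_s\ge p_r^*$, then $gB(k_s)+(1-g)A(k_s)=U(k_s)\ge U(p_r^*)\ge A^*$. Equality holds if $F$ charges $p_r^*<k_s$.

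The location of the seller's remaining mass does not affect the outcome.

Conversely, consider the displayed profiles, the profile $(k_s,k_s)$ when $k_s<p_r^*$, and the profile $(p_r^*,1)$ when $k_s\ge p_r^*$. In each of them the seller earns zero and cannot sell above $k_s$. Against the seller price $1$ we have $U=A$. In the other profiles, $U=A$ below $k_s$ and $U$ is nonincreasing on $[k_s,1]$. The stated conditions therefore make $F$ optimal.

*The case $k_s\ge1$.* The seller makes no sale below $1$, so the same argument concentrates $F$ on $\{p_r^*,1\}$. Mass at $1$ would force $G=\delta_1$ and $U(1)=0<A^*$. So the outcome is $(p_r^*,r)$, and the profile $(p_r^*,1)$ is an equilibrium. ∎

## Appendix B. Refining and interpreting equilibria: proofs

### B.1 Proof of Proposition 2

Write $B_n$ and $S_n$ for the payoff curves at fee $\alpha_n$. They converge to $B$ and $S$ in $C^1[0,1]$. We pass to subsequences freely, and first arrange that $F_n,G_n,u_n,v_n$ converge. Put
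$$\Psi_n(z)=1-\Phi(z/\sigma_n),\qquad\phi_n=-\Psi_n',$$
so that the seller's share is $\Psi_n(y-x)$. Payoffs are $C^1$. Hence every point in the support of an equilibrium strategy is a best response, and interior support points satisfy first-order conditions.

**Step 1: tail bounds.** By log-concavity, there are $z_0,\gamma>0$ with $\Phi'(z+d)\le e^{-\gamma d}\Phi'(z)$ for $z\ge z_0$ and $d\ge0$. The left tail decays in the same way. So for each $\epsilon>0$,
$$\phi_n(z)\to0\quad\text{and}\quad\Psi_n(z)\to\mathbf 1_{z<0}\qquad\text{uniformly on }|z|\ge\epsilon.\tag{7}$$
For $z\ge2\epsilon$ and large $n$, integrating the density bound gives
$$\Psi_n(z)\le e^{-\gamma\epsilon/\sigma_n}\Psi_n(z-\epsilon),\qquad\phi_n(z)\le\frac2\epsilon e^{-\gamma\epsilon/(2\sigma_n)}\Psi_n(z-\epsilon).\tag{8}$$
For the second inequality, integrate over $[z-\epsilon,z-\epsilon/2]$.

Let $U_n(x)$ be the retailer's payoff against $G_n$. By (7), $U_n(x)\to U(x)$ whenever $G(\{x\})=0$. So $U\le u$ at such points. The bound extends to $[0,1]$ because $U$ is right-continuous, and is also continuous at $1$.

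**Step 2: scaling.** The seller's share is always positive. For large $n$ we therefore have $v_n>0$ and $\operatorname{supp}G_n\subset\{S_n\ge v_n\}$. In particular, $G$ is concentrated on $[k_s,1]$. Put
$$N_n=F_n/v_n,\qquad D_n(y)=\int\Psi_n(y-x)\,N_n(dx).$$
The function $D_n$ is decreasing, and $S_nD_n\le1$ with equality on $\operatorname{supp}G_n$.

For fixed $y\in(k_s,1)$ and large $n$, we have $(1-\Phi(0))N_n([y,1])\le D_n(y)\le1/S_n(y)$. So we may assume that $N_n$ converges vaguely on $(k_s,1]$ to a measure $N$. By (7), $S(y)N((y,1])\le1$. Taking left limits gives $SH\le1$.

By (8), for small $\epsilon>0$,
$$\sup_{y\ge k_s+2\epsilon}\int_{x\le y-2\epsilon}(\Psi_n+\phi_n)(y-x)\,N_n(dx)\le o(1)\,D_n(k_s+\epsilon)\to0.\tag{9}$$

**Step 3: ties go to the seller.** Let $\nu$ be a vague limit of $\Psi_n(y-x)N_n(dx)G_n(dy)$ on $(k_s,1]\times[0,1]$. Put $\nu^0=\mathbf 1_{y\le x}\,N\times G$. By (7), $\nu\le\nu^0$, with equality off the diagonal.

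Let $\chi\ge0$ be continuous with compact support in $(k_s,1]$. Then $\int\chi\,dG_n=\int\chi S_nD_n\,dG_n$. By (9), retailer prices near or below $k_s$ contribute $o(1)$ to the right side. Hence
$$\int\chi\,dG=\int\chi(y)S(y)\,d\nu\le\int\chi(y)S(y)\,d\nu^0=\int\chi SH\,dG\le\int\chi\,dG.$$
Equality holds throughout. This gives (E1), so $G(\{1\})=0$, and it also gives $\nu=\nu^0$.

Let $W_n(x)=\int(1-\Psi_n(y-x))\,G_n(dy)$ be the retailer's share. Since $\nu=\nu^0$, we have
$$W_n\,dN_n\to\bar G\,dN,\qquad U_n\,dN_n\to U\,dN\tag{10}$$
vaguely on $(k_s,1]$. As $U_n=u_n$ on $\operatorname{supp}N_n$, it follows that $U=u$ holds $N$-almost everywhere. Together with $U\le u$, this gives (E2).

**Step 4: balance.** At interior support points, the first-order conditions of the seller and the retailer are
$$\int\phi_n(y-x)\,N_n(dx)=\frac{S_n'(y)}{S_n(y)^2},\tag{11}$$
$$\int\phi_n(y-x)\big(B_n(y)-A(x)\big)\,G_n(dy)=-A'(x)W_n(x).\tag{12}$$
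Put $\kappa_n=\phi_n(y-x)N_n(dx)G_n(dy)$, and let $\chi$ be continuous with compact support $J\subset(k_s,1)$. By (10)–(12),
$$\int\chi(y)\big(B_n(y)-A(y)\big)\,d\kappa_n\to\int\chi\,(B-A)\frac{S'}{S^2}\,dG,$$
$$\int\chi(x)\big(B_n(y)-A(x)\big)\,d\kappa_n\to-\int\chi A'\bar G\,dN.$$

It remains to show that the two left sides differ by $o(1)$. Both integrands vanish unless $x\in J$ or $y\in J$. We split that set into three parts.

- Where $|x-y|\ge2\epsilon$ and $x\ge\min J$, the $\kappa_n$-mass tends to zero by (7), since $N_n([\min J,1])$ is bounded.
- Where $|x-y|\ge2\epsilon$ and $x<\min J$, we have $y\in J$, and the mass tends to zero by (9).
- Where $|x-y|<2\epsilon$, the price $y$ lies in a fixed compact subset of $(k_s,1)$ for all small $\epsilon$. By (11), the mass is bounded independently of $n$ and $\epsilon$. The difference of the integrands tends to zero uniformly as $\epsilon\to0$.

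Letting $n\to\infty$ and then $\epsilon\to0$ gives (5). This proves part (a).

**Step 5: the case $v>0$.** Here $F=vN$ on $(k_s,1]$, and $\operatorname{supp}G_n$ stays a fixed distance above $k_s$. On a neighborhood of $[0,k_s]$, (7) gives $W_n\to1$ and $U_n\to A=U$ uniformly. With Step 3, this shows that $U=u$ holds $F$-almost everywhere and that
$$\Psi_n(y-x)F_n(dx)G_n(dy)\to\mathbf 1_{y\le x}\,F\times G.$$
By (E1), the seller is also best responding and earns $v$. This proves part (b).

**Step 6: the case $v=0$.** Since $F_n=v_nN_n$, the measure $F$ is concentrated on $[0,k_s]$. We claim that the seller's sales measure $d\mu_n=v_nD_n\,dG_n$ has total mass tending to zero.

Because $k_s<\bar p$, we can choose $\delta,c>0$ with the following property. For large $n$, we have $B_n(y)-A(x)\ge c$ and $S_n'(y)\ge c$ for all $x,y\in[k_s-3\delta,k_s+3\delta]\subset(0,1)$.

The integral $\int_{|y-k_s|\le\delta}\phi_n(y-x)\,G_n(dy)$ is then bounded by a constant $C$ for all $x\in\operatorname{supp}F_n$. When $|x-k_s|\le2\delta$, this follows from (12) and (7). For other $x$, it follows from (7) alone. Integrating against $F_n$ and using (11) gives
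$$\int_{|y-k_s|\le\delta}\frac{S_n'}{S_n}\,d\mu_n\le C.$$
So for $0<\epsilon\le\delta$ and large $n$,
$$\mu_n([0,1])\le\frac Cc\,S_n(k_s+\epsilon)+v_nD_n(k_s+\epsilon).$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves the claim. It follows that $u=\int A\,dF$.

Suppose $k_s<p_r^*$. Then $u\le A(k_s)$. If $G(\{k_s\})>0$, we have $U(k_s)>A(k_s)$. If not, Lemma 1 gives $\sup U>U(k_s)=A(k_s)$. Both conclusions contradict $U\le u$.

So $k_s\ge p_r^*$, and $u\ge U(p_r^*)\ge A^*$. This forces $u=A^*$ and $F=\delta_{p_r^*}$, which proves part (c). ∎

### B.2 Balanced pairs

**Lemma 4.** *Every balanced scaled pair has $t=\bar p$. Moreover:*

*(a) If $\bar p\le p_r^*$, then $K=\{\bar p\}$.*

*(b) If $p_r^*<k_r\le p_s^*$, then $K$ is a nondegenerate interval and $h=0$ on $K\setminus\{t\}$.*

*(c) Let $p_r^*<p_s^*<k_r$. If the recursion stops at step $L$, whether or not it closes, then $K=\{y_0,\dots,y_L\}$, $h(y_j)=h_j$ and $b(y_j)=b_j$. If it never stops, then $\inf_KS=0$.*

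*Proof.* If $G(\{t\})>0$, the atom of (5) at $t$ gives $(B-A)(t)S'(t)=0$. Otherwise $t^-=t$, and Lemma 2(e) gives $A(t)=B(t)$. In both cases $t\in\{k_r,p_s^*\}$, so $t=\bar p$ by Lemma 2(a). Part (a) now follows from Lemma 2(c).

For $y\in K\setminus\{t\}$, put $\eta(y)=1-S(y)/S(y^+)$. By Lemma 2(d), the atom of (5) at $y$ reads
$$h(y)\big(B(y)-A(y)\big)=(1-h(y))\,\theta(y)S(y)\eta(y).\tag{13}$$
Unless $y$ is the least point of $K$, the left side equals $A(y^-)-A(y)$, by Lemma 2(e).

*(b).* Here $B(t)=A(t)$. If $K=\{t\}$, then $M(x)=A(t)<A(x)$ for $x$ just below $t$, contrary to Lemma 2(b). So Lemma 2(e) applies at $t$. It gives $A(t^-)=A(t)$, and hence $t^-=t$.

Suppose $y$ is the right end of a gap. Then $y<t$ and the left side of (13) is positive. So $\eta(y)>0$, which means $y^+>y$. Since $\theta$ is increasing,
$$A(y^-)-A(y)<\theta(y)\big(S(y^+)-S(y)\big)\le\int_y^{y^+}\theta S'\,dp=A(y)-A(y^+).$$
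The point $y^+$ is again the right end of a gap. Repeating the argument gives infinitely many consecutive gaps, across which $A$ drops by increasing amounts. This is impossible because $A$ is bounded. So $K$ has no gaps, $\eta=0$, and (13) gives $h=0$.

*(c).* We have $t=y_0$, $h(t)=h_0$ and $b(t)=b_0$. Suppose inductively that $K\cap[y_j,1]=\{y_0,\dots,y_j\}$, with the stated values of $h$ and $b$.

If $y_j$ is the least point of $K$, then $M=b_j$ on $[k_s,y_j)$. Lemma 2(b) gives $b_j\ge A(\max\{k_s,p_r^*\})$, so the recursion stops at step $j$.

Otherwise put $z=y_j^-\in K$. Then $A(z)=b_j>A(y_j)$, so $z<y_j$ and $z^+=y_j$. If $z=p_r^*$, then by Lemma 2(c) it is an isolated least point of $K$, so $h(z)>0$. This contradicts (13), because $\theta(p_r^*)=0$. Hence $z>\max\{p_r^*,k_s\}$, and the recursion continues with $y_{j+1}=z$. Equation (13) gives $h(z)=h_{j+1}$, and so $b(z)=b_{j+1}$. This proves the first assertion.

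Finally, suppose that the recursion never stops. For $j\ge1$, (13) and the monotonicity of $\theta$ give
$$(1-h_j)\theta(y_j)S(y_j)\eta(y_j)=\int_{y_{j+1}}^{y_j}\theta S'\,dp\le\theta(y_j)S(y_j)\eta(y_{j+1}).$$
Therefore
$$\eta(y_{j+1})\ge\eta(y_1)\prod_{i=1}^j(1-h_i)=\eta(y_1)\frac{G(\{y_0\})}{G([y_j,1])}\ge\eta(y_1)G(\{y_0\})>0.$$
Since $S(y_{j+1})=(1-\eta(y_{j+1}))S(y_j)$, it follows that $S(y_j)\to0$. ∎

### B.3 Proof of Theorem 2

It suffices to show that every subsequence has a further subsequence with the stated limit.

First let $k_s\ge1$. The seller never uses a price at which $S_n<0$, so $G_n\to\delta_1$. By (7) and $A(1)=B(1)=0$, we get $U_n\to A$ uniformly. Hence $F_n\to\delta_{p_r^*}$, which gives the limit in case (iv).

Now let $k_s<1$, and apply Proposition 2.

*Suppose $v>0$.* Then $(F,G)$ is described by Theorem 1(i), and Lemma 4 applies to $G$.

- If $\bar p\le p_r^*$, then $K=\{\bar p\}$ and $v=S(\bar p)$. This is the limit in case (i).
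- If $p_r^*<k_r\le p_s^*$, then $K=[a,k_r]$ with $a\ge p_r^*$ and $g=0$. Thus $A(a)=u\ge A^*$, so $a=p_r^*>k_s$ and $v=S(p_r^*)$. We are in case (ii), and (4) gives the stated limit.
- If $p_r^*<p_s^*<k_r$, the recursion stops at some step $L$, because $S\ge v$ on $K$. It closes, because $b_L=u\ge A^*$. We are in case (iii). If $b_L>A^*$, then $v=S(y_L)$, which gives the stated limit. If $b_L=A^*$, the retailer may also put mass $1-v/S(y_L)$ on $p_r^*$, which gives the stated mixture.

*Suppose $v=0$.* Then the limiting outcome is $(p_r^*,r)$, with $u=A^*$ and $k_s\ge p_r^*$. The last inequality rules out cases (i) and (ii).

Suppose we were in case (iii) with $b_L>A^*$. Since $p_r^*\le k_s<y_L$, we would have $B(k_s)\ge B(y_L)\ge b_L$. By Proposition 2(a) and Lemma 4(c), $G$ would be a mixture of $\delta_{k_s}$ and a distribution under which $B$ has mean $b_L$. Then $U(1)\ge b_L>u$, a contradiction. So we are in case (iv) or in the equality case of (iii), and the limit is as stated.

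Finally, the noisy games have equilibria, and case (iv) forces $v=0$. So case (iv) implies $k_s\ge p_r^*$. ∎

## Appendix C. Optimizing the referral fee: proofs

*Theorem 3(a).* Let $\alpha_n\to\alpha$. By Theorem 2 at the constant fee $\alpha_n$, there are $\sigma_n\le1/n$ and an equilibrium at $(\sigma_n,\alpha_n)$ whose retailer payoff is within $1/n$ of $\Pi(\alpha_n)$. Theorem 2 applied to this sequence gives $\Pi(\alpha_n)\to\Pi(\alpha)$. So $\Pi$ is continuous.

If convergence were not uniform, there would be equilibria with $\sigma_n\to0$ whose retailer payoffs stay a fixed distance from $\Pi(\alpha_n)$. A convergent subsequence of $(\alpha_n)$ would then contradict Theorem 2 and the continuity of $\Pi$.

The claims about subgame perfect equilibria follow from uniform convergence. Such equilibria exist. For fixed $\sigma$, the equilibrium correspondence has a closed graph, so the retailer's best equilibrium payoff is upper semicontinuous in $\alpha$ and attains its maximum.

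*Theorem 3(b).* We have $\Pi(1)=A^*$. If $B(p_s^*)>A^*$ at some fee, then $k_s<1$ and $p_s^*<k_r$ at that fee. So $\Pi=B(p_s^*)$ there, by case (i) or by case (iii) with $L=0$. This proves the lower bound.

For the upper bound, in case (i) the value of $\Pi$ is either $A(k_r)\le A^*$ or $B(p_s^*)\le P$. In case (iii),
$$b_L\le B(y_L)<(y_L-c_s)q(y_L)<T,$$
because $(p-c_s)q=B+S$ is strictly decreasing on $[p_r^*,1]$. In the other cases $\Pi=A^*$. Since $A^*<T$, the bound follows.

*Theorem 3(c).* Suppose $\Pi(\alpha)>A^*$. By the same case analysis, $p_s^*<k_r$ and $\Pi(\alpha)\le B(y)\le q(k_s)$ for some $y>k_s$. Hence $k_s\le\hat k$ for a constant $\hat k<1$ that depends only on $q$ and $c_r$.

The continuous function $\psi^{-1}(k)-k$ has a positive minimum $d$ on $[0,\hat k]$. Therefore
$$d\le p_s^*-k_s<k_r-k_s=k_s\left(\frac{c_r}{c_s}-1\right)\le\frac{c_r}{c_s}-1.$$
This fails once $c_s$ is close enough to $c_r$. ∎
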